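# Exact Asymptotic Risk of Generalized Low-Rank Matrix Sensing without Alignment via Minimal Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for a factor $\theta\in\mathbb R^{d\times k}$ of a low-rank matrix $\theta\theta^\top$, including the asymptotic normality theorem of Bastani (2024), compare the estimate with a rotation of the truth that is chosen after seeing the data. We determine exactly what is lost when the rotation must be fixed in advance. Over all estimators and all identification conventions, the least mean squared error under a smooth prior is $(4\mathcal A/\sqrt\pi+o(1))\,n^{-1/2}$. Here $\mathcal A$ is the least Fisher-weighted area of a hypersurface across which the orientation of the factor flips. For isotropic problems, we compute $\mathcal A$ within a factor $1+O(1/(d-k))$. We compute it exactly for $k=1$, for $k=2$ with $d$ even, and for $(d,k)=(7,3),(8,4)$. The usual triangular and fixed-reference conventions lose at least a factor approaching $\sqrt{\pi/2}$ as $k$ and $d-k$ grow. Finally, one spare column improves the rate to $\log n/n$, and two restore $1/n$.

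## 1 Introduction

Low-rank models are often fitted for the sake of their factors, whose rows serve as word embeddings, user features or factor loadings. The data identify only $M=\theta\theta^\top$, so they cannot distinguish $\theta$ from $\theta U$ for $U\in\mathrm O(k)$.

Bastani (2024) handles this symmetry, for a general convex loss, by passing to the quotient by $\mathrm O(k)$. He shows that the empirical minimizer $\theta^0$ converges at the parametric rate and is asymptotically normal with covariance $(H^*)^{-1}$, where $H^*$ is the Hessian on the horizontal space. The error in these results is
$$\min_{U\in \mathrm O(k)}\|\theta^0-\theta U\|_F .$$
The minimizing $U$ depends on the sample, so the target is random. Two independent studies can both satisfy the guarantee and still report very different factors.

In this paper, we ask how much of the guarantee survives for a target that does not depend on the sample. Such a target is given by a *convention*, which selects one factor $s$ of each matrix $M$. A familiar convention makes the top $k\times k$ block of $s$ lower triangular with positive diagonal. We allow any measurable convention, even one that changes with $n$.

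To see the obstacle, rotate one left singular vector of $\theta$ out of the column space through the angle $\pi$. The matrix $M$ returns to its starting value, but the orientation of the factor is reversed. Every convention must therefore jump somewhere along this loop. The jumps form a hypersurface, which we call a *wall*. Within distance $n^{-1/2}$ of the wall, an estimator cannot tell which side it is on. Thus, the best convention should be the one with the smallest wall, and we prove that this is so.

**Theorem 1 (informal).** *The least average mean squared error, over all estimators and conventions, is*
$$\Big(\frac{4}{\sqrt\pi}\,\mathcal A+o(1)\Big)n^{-1/2},$$
*where $\mathcal A$ is the least area of a wall, with weights determined by $(H^*)^{-1}$. For isotropic problems, the leading constant lies between $\frac2\pi W\sqrt{d-k-1/2}$ and $\frac2\pi W\sqrt{d-k}$, where $W$ is an explicit average over the singular values.*

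In particular, when $\mathcal A>0$, no fixed factor admits Bastani's squared error bound $O(\log(1/\delta)/n)$ with probability $1-\delta$. Taking $\delta=1/n$ would give risk $O(\log n/n)$.

The optimal conventions are not the usual ones. For $k=2$ and $d$ even, one should require the two columns to have positive *symplectic* product. In general, the sign of a random linear combination of all $k\times k$ minors is nearly optimal. The triangular convention uses the sign of a single minor.

**Related work.** Distributional results for low-rank estimation typically concern the matrix itself or a factor up to rotation (Chen et al., 2019; Bastani, 2024; Agterberg and Vidal, 2025). Factor analysis has pointwise limit theory under particular conventions (Anderson and Rubin, 1956; Bai and Ng, 2013), and Hamilton et al. (2007) show that the choice of normalization can distort inference. Teng and Li (2023) give perturbation bounds for bases aligned with a fixed reference.

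The closest result is due to Dym et al. (2024), who prove that no continuous convention exists when $d>k$. We determine the exact statistical cost of this obstruction, and construct conventions and estimators that attain it.

Several of our tools are borrowed. Bayes risks of order $n^{-1/2}$ at a given boundary are classical in testing (Johnson and Truax, 1974). Passing from a nonlocal energy to a surface area is a standard theme of $\Gamma$-convergence (Alberti and Bellettini, 1998), and our mollification step follows Ponce (2004). Integral geometry was used to prove minimality in Grassmannians by Lê (1993). Our random wall is the hyperplane rounding of Goemans and Williamson (1995), applied to the vector of minors. For spare columns, we use the biased Cramér–Rao bound as in Ben-Haim and Eldar (2009), and the ball construction of Sandier (1998) and Jerrard (1999).

## 2 Statement of Main Theorem

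**Preliminaries.** Fix $1\le k<d$. Let $\bar\Theta$ be the set of $d\times k$ matrices of rank $k$, and write $\sigma_1\ge\dots\ge\sigma_k$ for the singular values of $\theta\in\bar\Theta$. Let $\mathcal C\subset\bar\Theta$ be the compact set on which they all lie in $[\sigma_{\min},\sigma_{\max}]$, where $0<\sigma_{\min}<\sigma_{\max}$.

We observe $n$ i.i.d. pairs $(X_i,y_i)$, with joint law $P_\theta$. The law of $X\in\mathbb R^{d\times d}$ is fixed. Given $X$, the response has density $\exp(-\ell(\langle X,\theta\theta^\top\rangle,y))$ with respect to a base measure. The empirical loss is
$$L^0(\theta)=\frac1n\sum_{i=1}^n\ell(\langle X_i,\theta\theta^\top\rangle,y_i).$$
We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\dagger$ for the pseudoinverse. Constants $c,C>0$ do not depend on $n$, or on the point $\theta\in\mathcal C$.

**Assumptions.** Primes denote derivatives of $\ell(z,y)$ in $z$.

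**Assumption 2.** *The following hold, where $\mu_0,K_\ell>0$ can be chosen uniformly for $z$ in any bounded interval.*

1. *$X$ is bounded, and $\mathbb E\langle X,M\rangle^2\ge\lambda_0\|M\|_F^2$ for some $\lambda_0>0$ and all symmetric $M$ of rank at most $2k$.*
2. *$\mu_0\le\ell''\le K_\ell$ and $|\ell'''|\le K_\ell$.*
3. *If $y$ has density $e^{-\ell(z,\cdot)}$, then $\mathbb E\ell'=0$ and $\mathbb E(\ell')^4\le K_\ell$. Moreover, $\mathbb E(\ell')^2=\mathbb E\ell''=:\mu(z)$, and $\mu$ is continuous.*

These are essentially Bastani's conditions for a likelihood loss, imposed at every parameter and with strong convexity taken pointwise. They cover Gaussian and logistic responses.

The expected Hessian at the true parameter, which is Bastani's $H^*$, is given by
$$\langle Z,H(\theta)Z\rangle=\mathbb E\big[\mu(\langle X,\theta\theta^\top\rangle)\,\langle X,\theta Z^\top+Z\theta^\top\rangle^2\big].$$
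Its kernel is the vertical space $\{\theta A:A^\top=-A\}$. It is positive definite on the horizontal space $\{Z:\theta^\top Z\text{ is symmetric}\}$, uniformly over $\mathcal C$. We write
$$\|\xi\|_\theta=\langle\xi,H(\theta)^\dagger\xi\rangle^{1/2}.$$

**Formalizing the main theorem.** A *convention of width $K\ge k$* is a measurable map $s:\bar\Theta\to\mathbb R^{d\times K}$ such that $s(\theta)s(\theta)^\top=\theta\theta^\top$ and $s(\theta U)=s(\theta)$ for all $U\in\mathrm O(k)$. Let $w$ be a smooth probability density supported in the interior of $\mathcal C$, with $w(\theta U)=w(\theta)$. Define
$$\mathcal R_n^{(K)}=\inf_{s,\hat\theta}\int\mathbb E_\theta\|\hat\theta-s(\theta)\|_F^2\;w(\theta)\,d\theta,\qquad \mathcal R_n=\mathcal R_n^{(k)},$$
where $\hat\theta$ ranges over all estimators. Projecting onto the Frobenius ball of radius $\sqrt k\,\sigma_{\max}$ cannot increase the error, so we may assume that $\hat\theta$ is bounded.

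Some averaging over $\theta$ is necessary. For $K=k$, the continuous function $\det(\theta^\dagger\mathbb E_\theta\hat\theta)$ changes sign along the path described in the introduction. At a zero, the bias alone is at least $\sigma_k$, so the worst-case risk does not tend to zero.

Call a function $p$ on $\bar\Theta$ *odd* if $p(\theta U)=\det(U)\,p(\theta)$ for all $U\in\mathrm O(k)$. A smooth odd function is invariant under $\mathrm{SO}(k)$, so its gradient is horizontal. A *wall* is the zero set of a smooth odd $p$ with $\nabla p\ne0$ on that set. Its weighted area, and the least such area, are
$$\mathcal A(p)=\int_{\{p=0\}}\sigma_k^2\,\frac{\|\nabla p\|_\theta}{\|\nabla p\|_F}\,w\,dS,\qquad \mathcal A=\inf_p\mathcal A(p),$$
where $dS$ is Euclidean surface measure. The ratio in the integrand is the asymptotic standard deviation in the direction normal to the wall.

**Theorem 3.** *Under Assumption 2,*
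$$\lim_{n\to\infty}\sqrt n\,\mathcal R_n=\frac4{\sqrt\pi}\,\mathcal A .$$

We evaluate $\mathcal A$ under the following symmetry condition.

**Assumption 4.** *We have $w(O\theta)=w(\theta)$ for all $O\in\mathrm O(d)$. Furthermore, $H(\theta)Z=2\iota\,Z\theta^\top\theta$ whenever $\theta^\top Z=0$, where $\iota>0$ depends only on the singular values of $\theta$.*

The condition on $H$ holds for Gaussian noise with any isotropic design, such as random signs or uniformly sampled entries. It also holds for every loss in Assumption 2 if $X$ is uniform on a Frobenius sphere.

Let $M=\theta\theta^\top$ and $q=d-k$. Let $\gamma_q$ be the mean length of a standard Gaussian vector in $\mathbb R^q$, which satisfies $\sqrt{q-1/2}\le\gamma_q\le\sqrt q$. With $N\sim\mathcal N(0,I_d)$, define
$$W=\int\frac{\sigma_k^2}{\sqrt\iota}\,\|M^\dagger\|_F\;w,\qquad W'=\sqrt{\frac\pi2}\int\frac{\sigma_k^2}{\sqrt\iota}\,\mathbb E\|M^\dagger N\|\;w .$$

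**Theorem 5.** *Under Assumptions 2 and 4, the following hold.*

*(a) We have $\frac2\pi\gamma_qW\le\lim\sqrt n\,\mathcal R_n\le\frac2\pi\sqrt q\,W$.*

*(b) The lower bound is an equality if $k=1$, if $k=2$ and $d$ is even, or if $(d,k)\in\{(7,3),(8,4)\}$.*

*(c) Fix $G_0\in\bar\Theta$, and let $s$ be a convention of width $k$ with $\det(G_0^\top s)>0$ almost everywhere. Then every sequence of estimators satisfies*
$$\liminf\sqrt n\int\mathbb E_\theta\|\hat\theta-s\|_F^2\,w\ \ge\ \frac2\pi\gamma_qW'.$$
*Here $W'>W$ if $k\ge2$, and $(W'/W)^2\ge\frac\pi2(1-\kappa^4/k)$, where $\kappa=\sigma_{\max}/\sigma_{\min}$.*

Part (c) covers both the triangular convention and Procrustes alignment to a fixed reference $G_0$.

Our last result concerns wider factors. Let $\operatorname{tr}_\perp$ denote the trace over $\{Z:\theta^\top Z=0\}$. This subspace contains all but $k(k+1)/2$ of the horizontal dimensions.

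**Theorem 6.** *Suppose that Assumption 2 holds, $d\ge k+2$, and $w>0$ on $\{O\theta_0:O\in\mathrm O(d)\}$ for some $\theta_0$. Then*
$$\mathcal R_n^{(k)}=\Theta(n^{-1/2}),\qquad \mathcal R_n^{(k+1)}=\Theta\Big(\frac{\log n}n\Big),\qquad \mathcal R_n^{(K)}=\Theta\Big(\frac1n\Big)\quad(K\ge k+2).$$
*If Assumption 4 also holds, then $\liminf n\,\mathcal R_n^{(K)}\ge2\int\operatorname{tr}_\perp(H^\dagger)\,w$ for every $K$.*

Thus, two spare columns restore the aligned rate, but this part of the aligned variance is at least doubled at every width. We prove Theorems 3 and 5 in Section 3, and Theorem 6 in Appendix B.

## 3 Proof of Main Theorem

### 3.1 Overview

The Bayes risk is half the mean squared distance between two posterior draws of $s(\theta)$. Nearby draws with opposite orientations give factors that are at least about $2\sigma_k$ apart. The lower bound converts the probability of this event into the area of a wall. The upper bound builds a convention that jumps across a prescribed wall by nearly $2\sigma_k$, and whose other singularities are negligible.

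The risk comes from a shrinking set of parameters, so both directions need a uniform version of Bastani's theorem. Let $\theta^0$ be a measurable minimizer of $L^0$ over $\mathcal C$, and let $\tilde\theta$ be its rotation closest to the true parameter.

**Lemma 7.** *Under Assumption 2, the following hold.*

*(a) $\mathrm{KL}(P_\theta\|P_{\theta'})\le Cn\|\theta-\theta'\|_F^2$ for $\theta,\theta'\in\mathcal C$.*

*(b) $\mathbb E_\theta\|\tilde\theta-\theta\|_F^2\le C/n$ for $\theta\in\mathcal C$.*

*(c) Suppose $\theta_n\to\theta\in\operatorname{int}\mathcal C$. Under $P_{\theta_n}$, we have $\sqrt n(\tilde\theta-\theta_n)\xrightarrow D\mathcal N(0,H(\theta)^\dagger)$. Moreover, there is $S_n\xrightarrow D\mathcal N(0,H(\theta))$ such that, for each $b\in\mathbb R^{d\times k}$,*
$$\log\frac{dP_{\theta_n+b/\sqrt n}}{dP_{\theta_n}}=\langle b,S_n\rangle-\tfrac12\langle b,H(\theta)b\rangle+o_P(1).$$

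The next lemma controls singularities of codimension at least two.

**Lemma 8.** *Let $G$ be a standard Gaussian matrix. Let $N$ be an $(r+l)\times r$ standard Gaussian matrix that is a linear function of $G$, and let $T=\|G\|_F/\sigma_r(N)$. Then $\mathbb E\min\{1,T^2/n\}$ is $O(\log n/n)$ if $l=1$, and $O(1/n)$ if $l\ge2$. The constants depend only on the sizes of the matrices.*

Both lemmas are proved in Appendix A.

### 3.2 Walls and Smooth Odd Functions

For a smooth odd function $g$, let $\mathcal E(g)=\int\sigma_k^2\|\nabla g\|_\theta\,w$. If $p$ defines a wall, the coarea formula gives
$$\mathcal A(p)=\lim_{\epsilon\to0}\frac1{2\epsilon}\int_{\{|p|<\epsilon\}}\sigma_k^2\|\nabla p\|_\theta\,w=\frac12\lim_{j\to\infty}\mathcal E(\tanh(jp)).\tag{1}$$

We also need to pass from $g$ to a wall. We cannot take a typical level set, since $g-u$ is not odd for a constant $u\ne0$. Instead, we use a random odd threshold,
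$$\xi(\theta)=\det(\theta^\top\theta)^{-1/2}\sum_{|I|=k}z_I\det\theta_I .$$
Here $\theta_I$ ranges over the $k\times k$ row submatrices, and the $z_I$ are independent standard Gaussians. By the Cauchy–Binet formula, $\xi(\theta)\sim\mathcal N(0,1)$ for every $\theta$. Differentiating the variance shows that $\nabla\xi(\theta)$ is independent of $\xi(\theta)$.

Let $\zeta$ be smooth and odd. The map $(\theta,z)\mapsto\zeta(\theta)-\xi(\theta)$ is a submersion, so $\zeta-\xi$ almost surely defines a wall, by the parametric form of Sard's theorem. Equation (1), Fatou's lemma and independence give the Kac–Rice bound
$$\mathcal A\le\mathbb E\,\mathcal A(\zeta-\xi)\le\int\sigma_k^2\,\varphi(\zeta)\,\mathbb E\|\nabla\zeta-\nabla\xi\|_\theta\;w.\tag{2}$$

**Lemma 9.** *Let $g_j$ be smooth and odd, with $|g_j|\le1$ and $\int(1-|g_j|)\,w\to0$. Then $\liminf\mathcal E(g_j)\ge2\mathcal A$.*

*Proof.* After multiplying $g_j$ by $1-1/j$, we may assume that $|g_j|<1$. Then $\zeta_j=\Phi^{-1}((1+g_j)/2)$ is smooth and odd, and $2\varphi(\zeta_j)\nabla\zeta_j=\nabla g_j$. By (2),
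$$2\mathcal A\le\mathcal E(g_j)+C\int\varphi(\zeta_j)\,w.$$
The last integral tends to zero, since $|\zeta_j|\to\infty$ in $w$-measure. ∎

### 3.3 Proof of Theorem 3: The Lower Bound

Take conventions $s_n$ and estimators $\hat\theta_n$ with average risks $r_n$. Pass to a subsequence along which $\sqrt n\,r_n\to L<\infty$. We show that $L\ge4\mathcal A/\sqrt\pi$.

Write $s_n(\theta)=\theta U_n(\theta)$ with $U_n(\theta)\in\mathrm O(k)$. The function $h_n=\det U_n$ is odd and takes values in $\{\pm1\}$. An orthogonal matrix of determinant $-1$ has eigenvalue $-1$. Hence
$$h_n(\theta)\ne h_n(\theta')\quad\Longrightarrow\quad\|s_n(\theta)-s_n(\theta')\|_F\ge2\sigma_k(\theta)-\|\theta-\theta'\|_F.\tag{3}$$
Along a further subsequence, $h_n$ converges weak-$*$ in $L^\infty$ to some $h$. Let $\rho_\delta$ be a radial mollifier on $\mathbb R^{d\times k}$ of radius $\delta$. Then $g_\delta=\rho_\delta*h$ is smooth, odd and bounded by one. Fix small $\eta,\epsilon>0$, and let $\Omega_\eta=\{w\ge\eta\}$.

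**Step 1: $|g_\delta|$ is close to one.** Le Cam's two-point inequality, in the Bretagnolle–Huber form, states that for any matrices $s,s'$,
$$\mathbb E_\theta\|\hat\theta-s\|_F^2+\mathbb E_{\theta'}\|\hat\theta-s'\|_F^2\ge\tfrac14e^{-\mathrm{KL}(P_\theta\|P_{\theta'})}\|s-s'\|_F^2.\tag{4}$$
Combine this with (3) and Lemma 7(a), and integrate. For large $n$, and uniformly over $\|z\|_F\le n^{-1/2}$, we obtain
$$\int_{\Omega_\eta}|h_n(\theta+z)-h_n(\theta)|\,d\theta\le C_\eta n^{-1/2}.$$
For small $\delta$, the $\delta$-neighborhood of $\Omega_{2\eta}$ lies in $\Omega_\eta$. Splitting a translation of length at most $\delta$ into $\lceil\delta\sqrt n\rceil$ steps gives
$$\int_{\Omega_{2\eta}}|\rho_\delta*h_n-h_n|\le C_\eta(\delta+n^{-1/2}).$$
Since $|h_n|=1$ and $\rho_\delta*h_n\to g_\delta$ pointwise,
$$\int_{\Omega_{2\eta}}(1-|g_\delta|)\le C_\eta\delta.\tag{5}$$

**Step 2: a local prior.** Consider the Gaussian experiment $Y\sim\mathcal N(H(\theta)^{1/2}b,I)$, with a prior $\lambda$ on $b$. Let $J^\theta$ be the joint law of two conditionally independent posterior draws $b,b'$. We claim that some finitely supported $\lambda$ satisfies
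$$\mathbb E_{J^\theta}|\langle Z,b-b'\rangle|\ge(1-\epsilon)\frac2{\sqrt\pi}\|Z\|_\theta\tag{6}$$
for every $\theta\in\Omega_\eta$ and every $Z$ that is horizontal at $\theta$.

For $\lambda=\mathcal N(0,\tau I)$, the left side equals $\frac2{\sqrt\pi}\langle Z,(H(\theta)+I/\tau)^{-1}Z\rangle^{1/2}$. Thus, (6) holds with $\epsilon/2$ in place of $\epsilon$ when $\tau$ is large.

For a general $\lambda$, let $f_b$ be the density of $Y$. The left side of (6) is
$$\int\frac{\iint|\langle Z,b-b'\rangle|\,f_b(y)f_{b'}(y)\,d\lambda(b)\,d\lambda(b')}{\int f_b(y)\,d\lambda(b)}\,dy.$$
By Fatou's lemma, this is jointly lower semicontinuous in $(\theta,Z,\lambda)$, with the weak topology on $\lambda$. The relevant pairs $(\theta,Z)$ with $\|Z\|_F=1$ form a compact set. Hence a sufficiently fine finite approximation of $\mathcal N(0,\tau I)$ satisfies (6). We fix this $\lambda$.

**Step 3: reduction to the local prior.** Put $\theta_b=\theta+b/\sqrt n$. By translation invariance of Lebesgue measure,
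$$r_n\ge\int_{\Omega_\eta}\sum_b\lambda(b)\,w(\theta_b)\,\mathbb E_{\theta_b}\|\hat\theta_n-s_n(\theta_b)\|_F^2\,d\theta.$$
On $\Omega_\eta$, we have $w(\theta_b)=(1+o(1))w(\theta)$ uniformly. Let $J_n^\theta$ be the law of two posterior draws in the finite experiment $(P_{\theta_b})_b$. The posterior variance formula gives
$$\sum_b\lambda(b)\,\mathbb E_{\theta_b}\|\hat\theta_n-s_n(\theta_b)\|_F^2\ge\frac12\sum_{b,b'}J_n^\theta(b,b')\,\|s_n(\theta_b)-s_n(\theta_{b'})\|_F^2.$$

Posterior weights are bounded continuous functions of the log-likelihood ratios. By Lemma 7(c) and Le Cam's third lemma, $J_n^{\theta_n}\to J^\theta$ whenever $\theta_n\to\theta$ in $\Omega_\eta$. The limit is continuous in $\theta$ and positive on pairs of atoms of $\lambda$. Therefore $J_n^\theta=(1+o(1))J^\theta$ uniformly on $\Omega_\eta$. Using (3), we conclude that
$$L\ge\limsup_n\sum_{b,b'}\int_{\Omega_\eta}a_{bb'}\,|F_{n,bb'}|,$$
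where
$$a_{bb'}(\theta)=\sigma_k^2\,w\,J^\theta(b,b'),\qquad F_{n,bb'}(\theta)=\sqrt n\,\big(h_n(\theta_b)-h_n(\theta_{b'})\big).$$

**Step 4: mollification.** The finitely many functions $a_{bb'}$ are continuous and positive on $\Omega_\eta$. For all small $\delta$, Jensen's inequality therefore gives
$$\int_{\Omega_{2\eta}}a_{bb'}\,|\rho_\delta*F_{n,bb'}|\le(1+\epsilon)\int_{\Omega_\eta}a_{bb'}\,|F_{n,bb'}|.$$
As $n\to\infty$, we have $\rho_\delta*F_{n,bb'}\to\langle\nabla g_\delta,b-b'\rangle$ pointwise. Since $\nabla g_\delta$ is horizontal, Fatou's lemma and (6) yield
$$(1+\epsilon)L\ge(1-\epsilon)\frac2{\sqrt\pi}\int_{\Omega_{2\eta}}\sigma_k^2\|\nabla g_\delta\|_\theta\,w.\tag{7}$$

Finally, let $g=\psi(w/\eta)\,g_\delta$, where $\psi$ is smooth and nondecreasing, vanishes on $[0,2]$, and equals one on $[3,\infty)$. The term $w\,\|\nabla[\psi(w/\eta)]\|_F$ is bounded uniformly in $\eta$, and it vanishes unless $2\eta\le w\le3\eta$. Thus, (7) and (5) give
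$$\mathcal E(g)\le\frac{1+\epsilon}{1-\epsilon}\cdot\frac{\sqrt\pi}2L+C\operatorname{vol}\{0<w\le3\eta\},\qquad\int(1-|g|)\,w\le C\eta+C_\eta\delta.$$
Let $\eta,\epsilon\to0$, choosing $\delta$ sufficiently small at each stage. Lemma 9 gives $2\mathcal A\le\sqrt\pi L/2$, as required. ∎

### 3.4 Proof of Theorem 3: The Upper Bound

Fix a wall $\{p=0\}$ and an integer $j\ge0$. Draw a standard Gaussian $G\in\mathbb R^{d\times(k-1)}$, independent of the data. We bound the risk averaged over $G$. This suffices, since some value of $G$ does at least as well as the average.

**The construction.** Let $A(\theta)=(\theta^\top\theta)^j\theta^\top G$. Let $Q(\theta)\in\mathrm{SO}(k)$ be the matrix whose first $k-1$ columns come from applying Gram–Schmidt to $A(\theta)$. If $k=1$, set $Q=1$. For each $\theta$, this is well defined for almost every $G$. For $x\in[-1,1]$, put
$$F(\theta,x)=\theta\,Q(\theta)\operatorname{diag}(1,\dots,1,x).$$
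Since $A(\theta U)=U^\top A(\theta)$, we have $F(\theta U,\det(U)x)=F(\theta,x)$. Define
$$s(\theta)=F(\theta,\operatorname{sign}p(\theta)),\qquad\hat\theta=F(\theta^0,\hat h(\theta^0)),\qquad\hat h=2\Phi(\sqrt n\,p/v)-1,$$
where $v=\|\nabla p\|_\theta+|p|>0$. Then $s$ is a convention, up to its values on a null set. Also, $\hat h$ is odd, so $\hat\theta=F(\tilde\theta,\hat h(\tilde\theta))$. In words, the estimator shrinks its last column when the orientation is in doubt.

**The error in $Q$ is negligible.** Suppose $k\ge2$, and write $A=Q\binom R0$. Differentiating shows that the skew-symmetric matrix $Q^\top dQ$ has the same entries below the diagonal as $Q^\top dA\,R^{-1}$. Hence
$$\|dQ\|_F\le\sqrt2\,\|dA\|_F/\sigma_{k-1}(A).$$
We integrate this along the segment from $A(\theta)$ to $A(\tilde\theta)$ if its length is at most $\sigma_{k-1}(A(\theta))/2$. Otherwise, we use the boundedness of $Q$. In both cases,
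$$\|Q(\tilde\theta)-Q(\theta)\|_F^2\le C\min\{1,T^2\|\tilde\theta-\theta\|_F^2\},\qquad T=\frac{\|G\|_F}{\sigma_{k-1}(V^\top G)},$$
where $V$ is an orthonormal basis for the columns of $\theta$, and $C$ may depend on $j$. By Jensen's inequality and Lemmas 7(b) and 8, the expectation is $O(\log n/n)$, uniformly in $\theta$.

It follows that
$$\hat\theta-s(\theta)=\big(\hat h(\tilde\theta)-\operatorname{sign}p(\theta)\big)\,\theta Q(\theta)e_ke_k^\top+\Delta,\qquad \mathbb E\|\Delta\|_F^2=O(\log n/n).$$
The first term has mean square $\beta_j(\theta)\,e_n(\theta)$, where
$$\beta_j(\theta)=\mathbb E_G\|\theta Q(\theta)e_k\|^2,\qquad e_n(\theta)=\mathbb E_\theta\big(\hat h(\tilde\theta)-\operatorname{sign}p(\theta)\big)^2.$$

**The size of the jump.** By invariance, take $\theta=V\Sigma$ with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. The vector $Qe_k$ is orthogonal to the columns of $\Sigma^{2j+1}V^\top G$. It is therefore proportional to $\Sigma^{-2j-1}z$, where $z$ is uniform on the unit sphere. Thus
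$$\beta_j(\theta)=\mathbb E\,\frac{\sum_a\sigma_a^{-4j}z_a^2}{\sum_a\sigma_a^{-4j-2}z_a^2}.$$
This function is continuous, is at most $\sigma_{\max}^2$, and tends to $\sigma_k^2$ as $j\to\infty$.

**Integration across the wall.** On the event $|p(\tilde\theta)-p(\theta)|\le|p(\theta)|/2$, we have
$$|\hat h(\tilde\theta)-\operatorname{sign}p(\theta)|\le2\Phi(-c\sqrt n|p(\theta)|).$$
By Lemma 7(b), the complementary event has probability at most $C/(np(\theta)^2)$. Hence $e_n\le C/(1+np^2)$.

Now let $\theta_n$ converge to a point $\theta$ of the wall in the support of $w$, with $\sqrt n\,p(\theta_n)=x$. By Lemma 7(c),
$$e_n(\theta_n)\to\mathbb E\big(2\Phi(x/v(\theta)+N)-1-\operatorname{sign}x\big)^2,\qquad N\sim\mathcal N(0,1).$$
The integral of this limit over $x\in\mathbb R$ is $4v(\theta)\int\Phi(1-\Phi)=4v(\theta)/\sqrt\pi$.

Outside a fixed tubular neighborhood of the wall, $e_n=O(1/n)$. Inside it, we apply the coarea formula with the variable $x=\sqrt n\,p$, and then dominated convergence. This gives
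$$\sqrt n\int\beta_j\,e_n\,w\ \longrightarrow\ \frac4{\sqrt\pi}\int_{\{p=0\}}\beta_j\,\frac{\|\nabla p\|_\theta}{\|\nabla p\|_F}\,w\,dS.$$
By the triangle inequality in $L^2$, the term $\Delta$ does not affect the limit. Letting $j\to\infty$ shows that $\limsup\sqrt n\,\mathcal R_n\le4\mathcal A(p)/\sqrt\pi$. Taking the infimum over $p$ completes the proof. ∎

### 3.5 Proof of Theorem 5

All integrands below are invariant under $\mathrm O(k)$. We may therefore take $\theta=V\Sigma$, where $V=(v_1,\dots,v_k)$ is a uniform orthonormal frame independent of $\Sigma$. We condition on $\Sigma$.

For a smooth odd $g$, let $\nu_a=\sigma_a(I-VV^\top)(\nabla g)e_a$. By Assumption 4,
$$\|\nabla g\|_\theta^2\ge\frac1{2\iota}\sum_a\frac{\|\nu_a\|^2}{\sigma_a^4}.\tag{8}$$
Equality holds if $g$ depends only on the oriented column space, since then $\theta^\top\nabla g=0$.

Let $u$ be a uniform unit vector orthogonal to $V$. Obtain $V_\phi$ from $V$ by replacing $v_a$ with $v_a\cos\phi+u\sin\phi$. Rotating the pair $(v_a,u)$ preserves the law of $(V,u)$. Furthermore, $\mathbb E_u|\langle\nu_a,u\rangle|=\sqrt{2/\pi}\,\|\nu_a\|/\gamma_q$. For every measurable $f\ge0$, we thus have the Crofton identity
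$$\mathbb E\big[f(V)\|\nu_a\|\big]=\frac{\gamma_q}{\sqrt{2\pi}}\;\mathbb E\int_0^\pi f(V_\phi)\,|\partial_\phi g(V_\phi\Sigma)|\,d\phi.\tag{9}$$

**Part (a).** Oddness gives $g(V_\pi\Sigma)=-g(V\Sigma)$. Taking $f=1$ in (9), we get $\mathbb E\|\nu_a\|\ge\sqrt{2/\pi}\,\gamma_q\,\mathbb E|g|$ for each $a$. By (8) and the convexity of the Euclidean norm,
$$\mathbb E\|\nabla g\|_\theta\ge\Big(\frac1{2\iota}\sum_a\frac{(\mathbb E\|\nu_a\|)^2}{\sigma_a^4}\Big)^{1/2}\ge\frac{\gamma_q\|M^\dagger\|_F}{\sqrt{\pi\iota}}\,\mathbb E|g|.\tag{10}$$
Apply this to $g=\tanh(jp)$ for any wall, multiply by $\sigma_k^2$, and average over $\Sigma$. By (1), $\mathcal A\ge\gamma_qW/(2\sqrt\pi)$.

For the upper bound, take $\zeta=0$ in (2). We have $\xi(V\Sigma)=\alpha(v_1,\dots,v_k)$, where $\alpha$ is a standard Gaussian alternating $k$-form. For $g=\xi$, the coordinates of $\nu_a$ are obtained by replacing $v_a$ in this expression with the vectors of an orthonormal basis of $V^\perp$. These coordinates are standard Gaussians, so $\mathbb E\|\nu_a\|^2=q$. Equality holds in (8), and Jensen's inequality gives
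$$\mathcal A\le\varphi(0)\sqrt{q/2}\;W=\frac{\sqrt q\,W}{2\sqrt\pi}.$$
Part (a) now follows from Theorem 3.

**Part (b).** In each listed case, there is an alternating $k$-form $\alpha$ such that the functional $\alpha(v_1,\dots,v_{k-1},\cdot)$ has norm one for all orthonormal $v_1,\dots,v_{k-1}$ (Brown and Gray, 1967). The forms are, respectively, a unit linear functional, the symplectic form, the associative form on $\mathbb R^7$, and the Cayley form on $\mathbb R^8$.

Let $p(\theta)=\alpha(\theta)\det(\theta^\top\theta)^{-1/2}$, where $\alpha$ is evaluated on the columns of $\theta$. Freeing the $a$th argument of $\alpha(v_1,\dots,v_k)$ gives a unit functional. It vanishes on the other columns of $V$ and equals $p$ at $v_a$. For $g=p$, we therefore have $\|\nu_a\|^2=1-p^2$ for every $a$. In particular, $p$ defines a wall.

For $g=\tanh(jp)$, the lengths $\|\nu_a\|$ are again all equal, so the first inequality in (10) is an equality. Moreover, $p(V_\phi\Sigma)$ has the form $r\cos(\phi-\phi_0)$. Hence $g(V_\phi\Sigma)$ has total variation at most two on $[0,\pi]$. By (9), $\mathbb E\|\nu_a\|\le\sqrt{2/\pi}\,\gamma_q$. It follows from (1) that $\mathcal A(p)\le\gamma_qW/(2\sqrt\pi)$, which matches the lower bound.

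**Part (c).** Let $p(\theta)=\det(G_0^\top\theta)\det(\theta^\top\theta)^{-1/2}$. In Section 3.3, we now have $h_n=\operatorname{sign}p$ almost everywhere, for all $n$. Near a regular zero of $p$, the field $\nabla g_\delta$ is the mollification of twice the unit normal times surface measure. Let $\delta\to0$ in (7), and then $\eta,\epsilon\to0$. This gives $L\ge4\mathcal A(p)/\sqrt\pi$, where the area is taken over the regular zeros.

At a regular zero, the adjugate of $G_0^\top V$ has rank one. For $g=p$ and $\nu=(\nu_1,\dots,\nu_k)$, this implies $\|\nu_a\|=|z_a|\,\|\nu\|_F$, where $z$ is the unit null vector of $G_0^\top V$. On the set of frames with $\nu\ne0$, let $\omega$ be the vague limit of the measures $(2\epsilon)^{-1}\mathbf 1\{|p|<\epsilon\}\|\nu\|_F\,dV$. By the equality case of (8),
$$\mathcal A(p)=\mathbb E_\Sigma\Big[\frac{\sigma_k^2}{\sqrt{2\iota}}\int\|\Sigma^{-2}z\|\,d\omega\Big].$$

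Almost every path $V_\phi$ crosses $\{p=0\}$ exactly once, and does so transversally. Apply (9) with $f=(2\epsilon)^{-1}\mathbf 1\{|p|<\epsilon\}f_0$, where $f_0$ is continuous with compact support in $\{\nu\ne0\}$. Letting $\epsilon\to0$ and then $f_0\uparrow1$ gives $\int|z_a|\,d\omega=\gamma_q/\sqrt{2\pi}$.

The measure $\omega$ is invariant under $V\mapsto VU$, so $z$ is uniform on the sphere, up to sign. By homogeneity,
$$\frac{\int\|\Sigma^{-2}z\|\,d\omega}{\int|z_1|\,d\omega}=\frac{\mathbb E\|M^\dagger N\|}{\sqrt{2/\pi}}.$$
Hence $\mathcal A(p)=\gamma_qW'/(2\sqrt\pi)$, which proves the risk bound.

Finally, Jensen's inequality applied to the vector $(|N_a|/\sigma_a^2)_{a\le k}$ gives $W'\ge W$. The inequality is strict for $k\ge2$, because the direction of this vector is not constant. The Gaussian Poincaré inequality gives
$$(\mathbb E\|M^\dagger N\|)^2\ge\|M^\dagger\|_F^2-\|M^\dagger\|_{\rm op}^2\ge(1-\kappa^4/k)\|M^\dagger\|_F^2,$$
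and the last claim follows. ∎

## 4 Discussion

The data-dependent alignment in Bastani's theorem cannot be removed without loss, and we have identified the loss to leading order. With alignment, the inverse Hessian is the limiting covariance. Without it, the inverse Hessian supplies the weights in a least-area problem whose value is the limiting risk. The solution also gives practical guidance. At width $k$, one should orient the factor using all of its minors, and shrink its weakest column when the orientation is uncertain. If two spare columns are acceptable, alignment to a random reference already gives the parametric rate.

**Limitations.** Our limits hold for fixed $d$ and $k$, and we do not quantify how quickly they are approached. They concern average mean squared error. At a fixed parameter where a convention is smooth, the plug-in estimator remains asymptotically normal by the delta method. Outside the cases in Theorem 5(b), the isotropic constant is explicit only within the factor $\sqrt q/\gamma_q$. For one spare column, we determine the rate but not the constant. Finally, our estimator starts from a global minimizer of the empirical loss, and we do not address its computation.

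## Appendix A: Proofs of Lemmas 7 and 8

### A.1 Proof of Lemma 7

**(a)** Let $z=\langle X,\theta\theta^\top\rangle$ and $z'=\langle X,\theta'\theta'^\top\rangle$. Since $\mathbb E[\ell'\mid X]=0$, Taylor's theorem gives
$$\mathrm{KL}(P_\theta\|P_{\theta'})=n\,\mathbb E_\theta[\ell(z',y)-\ell(z,y)]\le\tfrac12nK_\ell\,\mathbb E(z-z')^2\le Cn\|\theta-\theta'\|_F^2.$$

**(b)** Let $D=\theta^0\theta^{0\top}-\theta\theta^\top$ and $\bar X=n^{-1}\sum_i\ell'(\langle X_i,\theta\theta^\top\rangle,y_i)X_i$. Optimality of $\theta^0$ and strong convexity of $\ell$ give
$$\frac{\mu_0}{2n}\sum_i\langle X_i,D\rangle^2\le\|\bar X\|_F\|D\|_F.$$
Apply Hoeffding's inequality to each entry of the empirical second moment operator of $X$. Outside an event of probability $Ce^{-cn}$, this operator is within $\lambda_0/2$ of its mean in operator norm. In that case, $\|D\|_F\le C\|\bar X\|_F$. Lemma 5.4 of Tu et al. (2016) states that
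$$\|\tilde\theta-\theta\|_F^2\le\frac{\|D\|_F^2}{2(\sqrt2-1)\sigma_k(\theta)^2}.$$
The claim follows, since $\mathbb E\|\bar X\|_F^2\le C/n$ and $\mathcal C$ is bounded.

**(c)** The third derivatives of $L^0$ involve only $\ell''$ and $\ell'''$, so they are bounded. At $\theta_n$, the Hessian of the loss for one observation has mean $H(\theta_n)$ and bounded variance. With $S_n=-\sqrt n\,\nabla L^0(\theta_n)$, we thus have, uniformly over bounded $b$,
$$nL^0(\theta_n+b/\sqrt n)-nL^0(\theta_n)=-\langle b,S_n\rangle+\tfrac12\langle b,H(\theta_n)b\rangle+o_P(1).$$
The vector $S_n$ is horizontal, and it converges in distribution to $\mathcal N(0,H(\theta))$ by Lyapunov's theorem. This proves the likelihood expansion.

Next, $b_n=\sqrt n(\tilde\theta-\theta_n)$ is tight by (b). It is horizontal, because optimal alignment makes $\theta_n^\top\tilde\theta$ symmetric. With probability tending to one, the choice $b=H(\theta_n)^\dagger S_n$ is feasible, so its loss is no smaller than that of $b_n$. Positive definiteness on the horizontal space now gives $b_n=H(\theta_n)^\dagger S_n+o_P(1)$. ∎

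### A.2 Proof of Lemma 8

Let $d_i$ be the distance from the $i$th column of $N$ to the span of the others. Then $d_i^2\sim\chi^2_{l+1}$, and $\sigma_r(N)^{-2}\le\|N^\dagger\|_F^2=\sum_id_i^{-2}$. Hence $\mathbb P[\sigma_r(N)<x]\le Cx^{l+1}$.

The variable $T$ depends only on the direction of $G$, so it is independent of $\|G\|_F$. Therefore
$$\mathbb P[T>x]\;\mathbb P[\|G\|_F\le1]\le\mathbb P[\sigma_r(N)<1/x]\le Cx^{-l-1}.$$
The claim follows from $\mathbb E\min\{1,T^2/n\}=\frac2n\int_0^{\sqrt n}x\,\mathbb P[T>x]\,dx$. ∎

## Appendix B: Proof of Theorem 6

By hypothesis, $w\ge c\,w_0$ for some smooth density $w_0$ that is invariant under both $\mathrm O(d)$ and $\mathrm O(k)$. Also, $\|Z\|_\theta\ge c\|Z\|_F$ for horizontal $Z$. Identity (9) under $w_0$ gives $\mathcal E(g)\ge c\int|g|\,w_0$ for every smooth odd $g$. Hence $\mathcal A>0$ by (1), and Theorem 3 settles the case $K=k$.

For every $K$, we have $\|s(\theta)-s(\theta')\|_F\ge c\|\theta\theta^\top-\theta'\theta'^\top\|_F$ on $\mathcal C$. Apply (4) with $\theta'=\theta+\theta_0/\sqrt n$, and integrate over a small ball around $\theta_0$. This gives $\mathcal R_n^{(K)}\ge c/n$.

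### B.1 Upper Bounds

Let $\operatorname{pol}(A)=A(A^\top A)^{-1/2}$ be the polar factor of a matrix of full column rank $k$. Its derivative has norm at most $1/\sigma_k(A)$. For a standard Gaussian $G\in\mathbb R^{d\times K}$, set
$$s(\theta)=\theta\operatorname{pol}(G^\top\theta)^\top,\qquad\hat\theta=s(\theta^0)=s(\tilde\theta).$$
As in Section 3.4,
$$\|\hat\theta-s(\theta)\|_F^2\le C\|\tilde\theta-\theta\|_F^2+C\min\{1,T^2\|\tilde\theta-\theta\|_F^2\},\qquad T=\frac{\|G\|_F}{\sigma_k(G^\top V)}.$$
Jensen's inequality and Lemmas 7(b) and 8, with $l=K-k$, give both upper bounds.

### B.2 Lower Bound for One Spare Column

The square-root densities are continuously differentiable in $\theta$, and the Fisher information is continuous. The model is therefore differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). For a bounded estimator, $m(\theta)=\mathbb E_\theta\hat\theta$ is then differentiable, and the Cramér–Rao inequality gives
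$$n\,\mathbb E_\theta\|\hat\theta-s\|_F^2\ge\sum_{i,j}\|\nabla m_{ij}\|_\theta^2+n\|m-s\|_F^2.\tag{11}$$
The gradients are horizontal, since $m$ is invariant under $\mathrm O(k)$. In particular, $\|\nabla m\|_F\le C\sqrt n$.

Let $K=k+1$, and let $r_n$ be the average risk. Let $\mathcal S$ be the compact manifold of $(k+1)\times k$ matrices with orthonormal columns. Put $g=(\theta^\dagger m)^\top$. Then $g(\theta U)=g(\theta)U$ and $(\theta^\dagger s)^\top\in\mathcal S$. By (11),
$$\int\big(\|\nabla g\|_F^2+n\operatorname{dist}(g,\mathcal S)^2\big)\,w_0\le C(1+nr_n).$$

Fix $\Sigma$ and $v_2,\dots,v_k$, and let $v_1$ range over a unit two-sphere orthogonal to these columns. This is possible because $d\ge k+2$. By averaging, there is such a sphere on which
$$\mathcal F:=\int_{S^2}\big(\|\nabla g\|_F^2+n\operatorname{dist}(g,\mathcal S)^2\big)\le C(1+nr_n).$$
On this sphere, $g(-v)=g(v)\operatorname{diag}(-1,1,\dots,1)$. It suffices to show that $\mathcal F\ge c\log n$, and we may assume that $\mathcal F\le\log n$.

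Call $v$ *bad* if $\operatorname{dist}(g(v),\mathcal S)\ge1/2$. By the Lipschitz bound, a disc of radius $c/\sqrt n$ around a bad point contributes at least a constant to $\mathcal F$. The bad set, viewed in $\mathbb{RP}^2$, is therefore covered by $O(\log n)$ discs of radius $O(n^{-1/2})$. Outside these discs, $\bar g=\operatorname{pol}(g)$ takes values in $\mathcal S$, and $\|\nabla\bar g\|_F\le2\|\nabla g\|_F$.

Now let all radii grow in proportion to $e^t$. Whenever two discs meet, including at time zero, replace them by a disc that contains both and whose radius is the sum of theirs. Stop when the total radius reaches $1/10$. This takes time at least $\frac12\log n-O(\log\log n)$.

At each time when the discs are disjoint, some boundary circle, lifted to $S^2$, is mapped by $\bar g$ to a noncontractible loop in $\mathcal S$. Otherwise, $\bar g$ would extend continuously over the discs, with the same antipodal symmetry. The extension would embed $\mathcal L\oplus\mathbb R^{k-1}$ in the trivial bundle of rank $k+1$ over $\mathbb{RP}^2$, where $\mathcal L$ is the tautological line bundle. The complement would have total Stiefel–Whitney class $(1+x)^{-1}=1+x+x^2$. This is impossible for a line bundle.

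Noncontractible loops in $\mathcal S$ have length bounded below. If the circle has radius $r$, the Cauchy–Schwarz inequality shows that the integral of $\|\nabla\bar g\|_F^2$ along it is at least $c/r$. The swept annuli are disjoint and $dr=r\,dt$. Integrating over time gives $\mathcal F\ge c\log n$.

### B.3 The Factor of Two

Let $K$ be arbitrary, and suppose Assumption 4 holds. We may assume that $nr_n$ is bounded. Then (11) gives $\int\|m-s\|_F^2\,w\to0$. With the paths $V_\phi$ from Section 3.5, inequalities (8) and (11) imply
$$nr_n\ge\sum_a\mathbb E\Big[\frac q{2\iota\sigma_a^4}\cdot\frac1\pi\int_0^\pi\|\partial_\phi m(V_\phi\Sigma)\|_F^2\,d\phi\Big].$$

The function $Y(\phi)=m(V_\phi\Sigma)^\top(v_a+\mathrm iu)$ has period $\pi$. Write it as $\sum_{l\in\mathbb Z}Y_le^{2\mathrm il\phi}$. Since $\|\partial_\phi Y\|\le\|\partial_\phi m\|_F$, the average over $\phi$ above is at least $4\sum_{l\ge1}\|Y_l\|^2$.

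Now replace $m$ by $s$ in the definition of $Y$. The columns of $s(V_\phi\Sigma)$ lie in the span of $V_\phi$, so
$$e^{-\mathrm i\phi}Y(\phi)=s(V_\phi\Sigma)^\top(v_a\cos\phi+u\sin\phi).$$
This is a real vector of length $\sigma_a$, and its frequencies are the odd integers $2l-1$. Exactly half of its squared $L^2$ norm lies at positive frequencies. Thus, $\sum_{l\ge1}\|Y_l\|^2=\sigma_a^2/2$ for $s$. Since $m-s\to0$ in $L^2(w)$, Bessel's inequality gives
$$\liminf nr_n\ge\sum_a\mathbb E\,\frac q{\iota\sigma_a^2}=2\int\operatorname{tr}_\perp(H^\dagger)\,w.\qquad∎$$
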